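# Monopoly, Quality, and the Design of Learning Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with smooth, strongly convex production costs offers a menu of qualities to a buyer, who then decides what to learn about his bounded valuation. We characterize the menus and signals that are seller optimal under some learning cost. We then ask which costs are best for the buyer, resolving the seller's indifference in his favor. For every nondegenerate prior, some learning cost serves him strictly better than every exogenous information structure. Moreover, some learning cost gives him at least $1/30$ of the gap between first-best surplus and the profit the seller can guarantee. When an uninformed buyer is not worth serving, this share rises to $1/e$, which is sharp. Exogenous information secures no positive share uniformly across markets.

## 1. Introduction

A regulator or platform that wants to help consumers choose among products has two instruments. It can decide what consumers know, say by publishing a rating. Or it can decide how hard it is to find things out, and let consumers choose what to learn once they see the offers. The first instrument is the subject of a large literature on information design. This paper studies what the second can achieve.

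Our starting point is Mensch, Ravid, and Thereze (2022; henceforth MRT). They show that a screening monopolist concedes rents to a buyer who can threaten to learn something other than what she intends. As a result, the buyer may prefer cheap information to free information. Their analysis takes the learning cost as given and requires it to be affine in the distribution of posterior means, and they leave the analysis of non-affine costs open. This raises two questions. What can happen under general learning costs? And how much can the threat of learning be worth?

**The Model** We keep the payoffs and timing of MRT. A seller posts a menu as in Mussa and Rosen (1978), and the buyer then acquires a signal and picks an item. Valuations are bounded, the prior is nondegenerate, and production costs are smooth and strongly convex. The buyer's *learning technology* is any compact collection of signals and associated costs in which some signal is free. Learning costs are pure waste. When the seller has several optimal menus, we may select any of them.

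**Results** Our first result characterizes the seller-optimal menus and signals across all technologies. A single one-parameter family of signals, which we call a *threat path*, suffices to deter all of the seller's deviations. Threat paths are defined by linear inequalities, and they also certify optimality under any given technology.

Our second result is that exogenous information is never best for the buyer. Take any exogenous signal that leaves him positive rents. Some technology with two signals raises his payoff, while changing profit by an arbitrarily small fraction of his gain. The costly signal is never acquired.

Our third result determines the buyer's maximal payoff up to a universal constant. Let $S$ be first-best surplus, and let $\underline\Pi$ be the seller's lowest profit across exogenous signals. No technology gives the buyer more than $S-\underline\Pi$. In every market, some technology gives him at least $(S-\underline\Pi)/30$ net of learning costs.

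Finally, if an uninformed buyer is not worth serving, an explicit technology gives him at least $S/e$, and this constant is sharp. In some such markets, every exogenous signal gives him an arbitrarily small fraction of $S$. Thus, designing the cost of information can be worth unboundedly more than designing its content.

**Related Literature** Roesler and Szentes (2017) find the buyer-optimal exogenous signal for a single costless good. That signal gives the buyer all of $S-\underline\Pi$, and the profit guarantee of Du (2018) implies that no learning cost does better. We show that this conclusion reverses when quality is costly. Yang (2019) and Bergemann, Heumann, and Morris (2023, 2026) study how the distribution of buyer types affects payoffs under nonlinear pricing. In those papers the buyer does not choose his information in response to the menu.

Two papers are closest in spirit. Liu, Bernhardt, and Câmara (2023) consider a buyer who sees a monopolist's price before deciding whether to pay for a designed signal. They identify when this beats committing to a signal in advance. Garrett, Georgiadis, Smolin, and Szentes (2023) let an agent design his effort costs under moral hazard. From them, and from Condorelli and Szentes (2020), we borrow the unit-elastic construction behind the constant $1/e$. Our difficulty is that the seller has a whole product line with which to respond, while the buyer's threats must respect a fixed prior.

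The idea that incentives to gather information alter screening contracts appears in Crémer and Khalil (1992), Crémer, Khalil, and Rochet (1998), Szalay (2009), and Shi (2012). Mensch (2022) studies flexible learning about an indivisible good. These papers fix the learning technology.

## 2. Model

A seller (she) offers a buyer (he) a *menu*, which is a compact set $M\subseteq[0,\bar q]\times\mathbb R$ containing $(0,0)$. Item $(q,t)$ gives the buyer $\theta q-t$ and the seller $t-\kappa(q)$. The valuation $\theta$ has distribution $F_0$ on $\Theta=[\underline\theta,\bar\theta]\subset\mathbb R_+$, with mean $\theta_0$ and with $\underline\theta<\bar\theta$ both in its support. The cost $\kappa$ is increasing and twice continuously differentiable on $[0,\bar q]$, with
$$\kappa(0)=0,\qquad \kappa''>0,\qquad \kappa'(0)<\bar\theta\le\kappa'(\bar q).$$
We call $(F_0,\kappa)$ a **market**. We allow, but do not require, MRT's assumption that $\kappa'(0)<\underline\theta$.

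A **signal** is a distribution $F$ of posterior means, that is, a mean-preserving contraction of $F_0$. The set $\mathcal I$ of signals is convex and weakly compact. We write $F^\varnothing$ for the uninformative signal, and
$$D_F(p)=\Pr\nolimits_F(\theta\ge p),\qquad u_F(p)=\int(\theta-p)_+\,dF,\qquad u_0=u_{F_0}.$$
A function equals $u_F$ for some signal $F$ if and only if it is convex and lies between $(\theta_0-p)_+$ and $u_0(p)$ (Gentzkow and Kamenica, 2016).

Let $V_M(\theta)$ be type $\theta$'s maximal utility from $M$. Let $\pi_M(\theta)$ be the highest profit among the items that attain it. Their expectations under $F$ are $V(M,F)$ and $\Pi(M,F)$.

A **technology** is a compact set $\mathcal T\subset\mathcal I\times\mathbb R_+$ of **options** $(F,c)$, at least one of which has cost $c=0$. After seeing $M$, the buyer chooses an option that attains
$$W(M)=\max_{(F,c)\in\mathcal T}\ V(M,F)-c.$$
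An **outcome** is a menu and a buyer-optimal option that together maximize $\Pi(M,F)$. Its payoffs are $U_S=\Pi(M,F)$ and $U_B=W(M)$. Let $U^*$ be the supremum of $U_B$ over all technologies and their outcomes.

Information is **exogenous** if $\mathcal T=\{(F,0)\}$. We denote the resulting payoffs by $\Pi(F)$ and $U(F)$, and define
$$U^{\rm ex}=\sup_{F\in\mathcal I}U(F),\qquad \underline\Pi=\inf_{F\in\mathcal I}\Pi(F),\qquad S=\int\max_q\,[\theta q-\kappa(q)]\,dF_0 .$$

**Quality increments** Following the demand-profile approach of Wilson (1993), we view the seller as pricing each increment of quality separately. Index increments by their marginal cost $k$. Their measure $\mu$ is the image of Lebesgue measure on $[0,\bar q]$ under $\kappa'$. It has a continuous, strictly positive density on $[\kappa'(0),\kappa'(\bar q)]$. A **schedule** is a bounded measurable function assigning a price $p(k)$ to each increment. Let
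$$\rho(k,p,\theta)=(p-k)\mathbf 1\{\theta>p\}+(p-k)_+\mathbf 1\{\theta=p\}.$$

**Lemma 1.**

(i) *For every schedule $p$, some menu $M$ satisfies $V_M(\theta)=\int(\theta-p(k))_+\,d\mu$ and $\pi_M(\theta)\ge\int\rho(k,p(k),\theta)\,d\mu$ for all $\theta$.*

(ii) *For every menu $M$, some nondecreasing $\Theta$-valued schedule $p$ satisfies, for all $\theta\in\Theta$,*
$$V_M(\theta)=V_M(\underline\theta)+\int(\theta-p(k))_+\,d\mu,\qquad \pi_M(\theta)\le\int\rho(k,p(k),\theta)\,d\mu-V_M(\underline\theta).$$

Write $r_F(k,p)=\int\rho(k,p,\theta)\,dF$. This function is upper semicontinuous in $p$, equals $(p-k)D_F(p)$ for $p\ge k$, and is nonpositive otherwise. With $m_F(k)=\max_p r_F(k,p)$, we have
$$\Pi(F)=\int m_F\,d\mu,\qquad S=\int u_0\,d\mu .$$

The function $m_F$ is convex, and $-D_F(p)$ is a subgradient whenever $p\ge k$ is optimal. Hence all but countably many increments $k<\max\operatorname{supp}F$ have a unique optimal price. Increments above $\max\operatorname{supp}F$ leave no rent. In particular, $U(F)$ is the same for every optimal menu.

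## 3. Threat Paths

This section characterizes outcomes under arbitrary technologies. We first show that the seller's value can be read off the buyer's value function $W$.

For $\beta>0$, let $M^\beta$ be the menu obtained by multiplying every markup by $\beta$:
$$M^\beta=\{(q,\ \kappa(q)+\beta(t-\kappa(q))):(q,t)\in M\}.$$
Since the buyer can keep his choices unchanged,
$$V(M^\beta,F)\ge V(M,F)+(1-\beta)\Pi(M,F).\tag{1}$$
Say that a technology **holds the seller to** $\bar\Pi$ if $\Pi(M,F)\le\bar\Pi$ for every menu $M$ and every option $(F,c)$ that is buyer optimal at $M$.

**Lemma 2.** *For any technology, the following are equivalent.*

(a) *At every menu, some buyer-optimal option yields profit at most $\bar\Pi$.*

(b) *$W(M^{1+h})\ge W(M)-h\bar\Pi$ for every menu $M$ and every $h>0$.*

(c) *The technology holds the seller to $\bar\Pi$.*

One consequence is that technologies produce no outcomes beyond those of ordinary cost functions. Given $\mathcal T$, define $C(F)=\sup_M[V(M,F)-W(M)]$. This cost is continuous, convex, weakly increasing in informativeness, and zero at $F^\varnothing$. Every outcome of $\mathcal T$ remains an outcome when the buyer can acquire any signal at cost $C$ (see Appendix A.2).

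**Definition 1.** A **threat path at level** $\bar\Pi$ is a bounded Borel map $t\mapsto(H_t,c_t)\in\mathcal I\times\mathbb R_+$ on $[0,\infty)$ such that, writing $W_t(M)=V(M,H_t)-c_t$,
$$W_t(M)-W_s(M)\ \ge\ \int_s^t\big[\Pi(M,H_\tau)-\bar\Pi\big]\,d\tau\qquad\text{for all menus }M\text{ and all }s<t.\tag{2}$$

In words, as long as a menu earns more than $\bar\Pi$, the buyer gains from moving further along the path.

**Theorem 1.**

(i) *A technology holds the seller to $\bar\Pi$ if and only if each of its options starts a threat path at level $\bar\Pi$ that stays in the technology's closed convex hull.*

(ii) *Fix a menu $M$, a signal $F$, and a number $U$. Some technology has an outcome with menu $M$, signal $F$, and $U_B\ge U$ if and only if some threat path at level $\Pi(M,F)$ satisfies*
$$H_0=F,\qquad W_0(M)\ge U,\qquad W_t(M)\le W_0(M)\ \text{ for all }t.$$

The substance of the theorem is that the same path works against every menu. A priori, each deviation by the seller might require a different punishment. We combine these punishments using the fact that averaging two menus averages the buyer's utility and weakly lowers production costs.

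To interpret the theorem, suppose the path is smooth and its signals have densities. By Lemma 1, condition (2) becomes
$$\int\max_p\big[r_{H_t}(k,p)-\partial_tu_{H_t}(p)\big]\,d\mu+\dot c_t\le\bar\Pi .$$
The menu in part (ii) must attain this maximum at $t=0$. Its interior first-order condition equates marginal cost with the virtual value
$$\theta-\frac{1-F(\theta)-\dot H_0(\theta)}{F'(\theta)} .$$
Thus, learning enters the Mussa–Rosen formula only through the initial velocity of the threat. Our proofs do not use this smoothness.

Averaging a threat path over time yields the following bound.

**Corollary 1.** *Every outcome of every technology satisfies $U_S\ge\underline\Pi$ and $U_B\le S-\underline\Pi$.*

## 4. Improving on Exogenous Information

By Corollary 1, learning costs cannot hurt the seller more than exogenous information can. The next theorem shows that they can nevertheless do more for the buyer.

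**Theorem 2.** *Let $F$ be a signal with $U(F)>0$, and let $\varepsilon>0$. Some technology with two options has an outcome in which the buyer pays no learning cost and*
$$U_B>U(F),\qquad |U_S-\Pi(F)|\le\varepsilon\,\big(U_B-U(F)\big).$$
*Moreover, $U^*>U^{\rm ex}$ in every market.*

Hence an exogenous signal that leaves the buyer positive rents never maximizes a weighted sum of payoffs with positive weight on the buyer. In particular, it never maximizes total surplus.

For intuition, give the buyer a free signal close to $F$, and let him purchase a slightly more informative one. The second signal lowers demand at intermediate prices, and restores the mean by raising the highest realizations. The seller prefers that the buyer not acquire it, so she cuts prices to make it less tempting. Since her prices were optimal, a small cut has no first-order effect on profit. It does yield a first-order gain in efficiency, which goes to the buyer.

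Because the threat must preserve the mean, it also pushes some prices up. We confine this effect to the top of the product line, where quality is nearly efficient and a small distortion does little harm.

## 5. The Buyer's Share of Surplus

The gain in Theorem 2 may be small. We now show that learning costs always bring the buyer within a constant factor of the bound in Corollary 1.

**Theorem 3.** *In every market, some technology has an outcome with $U_B\ge(S-\underline\Pi)/30$. Hence*
$$\tfrac1{30}\,(S-\underline\Pi)\ \le\ U^*\ \le\ S-\underline\Pi .$$

The main tool is a simple family of technologies. Fix a signal $F$ and a number $\bar v>0$. Under the **report technology** $(F,\bar v)$, the buyer chooses a probability $\sigma\in[0,1]$ of observing $F$, and otherwise learns nothing. He pays
$$\psi(\sigma)=\begin{cases}0,&\sigma\le1/e,\\ \bar v\left[\sigma-\dfrac{1+\log(e\sigma)}e\right],&\sigma\ge1/e.\end{cases}\tag{3}$$

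**Lemma 3.** *Suppose a menu $\bar M$ and a signal $F$ satisfy $\Pi(\bar M,F)\ge\Pi(F^\varnothing)$ and $\bar v:=V(\bar M,F)-V_{\bar M}(\theta_0)>0$. Then the report technology $(F,\bar v)$ has an outcome with $U_B\ge\bar v/e$.*

The menu $\bar M$ need not be optimal for the seller. It need only earn as much as she could get from an uninformed buyer.

To prove Theorem 3, we call an increment *basic* if $k<\theta_0$ and *premium* otherwise. On basic increments, suitable exogenous signals already give the buyer a constant share of what is at stake. On premium increments we use Lemma 3. The obstacle is that informing the buyer may reduce the seller's profit from basic increments, so that she welcomes his ignorance. We therefore construct a coarse signal that preserves half of the premium surplus and makes a quarter of it extractable. Either this is enough to compensate the seller, or the basic increments are themselves a large part of the stakes.

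## 6. Niche Markets and the Value of Threats

Call a market **niche** if $\kappa'(0)\ge\theta_0$, so that an uninformed buyer is not worth serving. In such markets $\underline\Pi=0$, and we can identify the best constant.

**Theorem 4.**

(i) *In every niche market, the report technology $(F_0,S)$ has an outcome with $U_B\ge S/e$.*

(ii) *For every $\varepsilon>0$, some niche market with a binary prior has*
$$U^*\le(1+\varepsilon)S/e\qquad\text{and}\qquad U^{\rm ex}\le\varepsilon S .$$
*In this market, $U_B=S/e$ is attained under a cost $C(F)=\int c\,dF$ with $c$ continuous and convex.*

The cost schedule in part (i) depends on the market only through $S$. Part (ii) shows that the advantage over exogenous information is unbounded even for the affine costs studied by MRT, provided $c$ may be weakly convex.

The source of the gap is as follows. With exogenous information, the seller can scale down all qualities and prices without changing the buyer's choices. This deviation caps his rent at $\max_q q(\bar\theta-\kappa'(q))$, which is what a monopsonist of the highest type would earn by naming a unit price. The cap can be tiny relative to $S$. With costly learning, scaling down the menu also discourages the buyer from learning, and so the cap no longer applies.

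## 7. Concluding Remarks

**Efficiency of serving all types.** The gap is also unbounded under MRT's assumption that $\kappa'(0)<\underline\theta$. Let $\theta\in\{1,2\}$ with equal probabilities. For $N>2$, let $\bar q=N-1$ and $\kappa'(q)=2-2/(1+q)+2/N$. The cap just described gives $U^{\rm ex}\le2$. Also, $S\ge\log N-1$ and $\underline\Pi\le\Pi(F^\varnothing)\le2\log4$. By Theorem 3, $U^*\to\infty$ as $N\to\infty$.

**Given learning costs.** Theorem 1(i) applies to every continuous, nonnegative cost function that vanishes somewhere, whether or not it is affine. It gives a necessary and sufficient condition for a candidate menu and signal to be seller optimal. It does not give the optimal menu in closed form.

**The best constant.** We have not determined $U^*$ exactly in a general market. Theorems 3 and 4 place the best universal constant between $1/30$ and $1/e$.

## A. Proofs Appendix

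We repeatedly average menus. For $\alpha\in[0,1]$, convexity of $\kappa$ implies that the Minkowski average $N=\alpha M+(1-\alpha)M'$ satisfies
$$V_N=\alpha V_M+(1-\alpha)V_{M'},\qquad \pi_N\ge\alpha\pi_M+(1-\alpha)\pi_{M'} .\tag{4}$$

### A.1. Proof of Lemma 1

Identify $y\in[0,\bar q]$ with the increment $k=\kappa'(y)$.

(i) Offer each quality $q$ at the price $\int_0^qp^\uparrow$, where $p^\uparrow$ is the increasing rearrangement of $p$ on $[0,\bar q]$. Given $\theta$, let $Y$ be the set of increments with $p<\theta$ or $p=\theta\ge k$. Quality $|Y|$ is optimal for type $\theta$, and its price is $\int_Yp$. Since $\kappa'$ is increasing, $\kappa(|Y|)\le\int_Y\kappa'$. Both claims follow.

(ii) The function $V_M$ is convex with slopes in $[0,\bar q]$. Price increment $y$ at $\underline\theta+|\{\theta\in\Theta:V_M'(\theta)<y\}|$. Fubini's theorem gives the formula for $V_M$.

If $(q,t)$ is optimal for $\theta$, then $q$ is a subgradient of $V_M$ at $\theta$. So $p\le\theta$ on $[0,q)$ and $p\ge\theta$ on $(q,\bar q]$. Therefore
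$$t-\kappa(q)=\int_0^q(p-\kappa')-V_M(\underline\theta)\le\int\rho\,d\mu-V_M(\underline\theta).\qquad\square$$

### A.2. Proofs from Section 3

**Proof of Lemma 2.** Applying (1) with $\beta=1+h$ to the option in (a) gives (b). Now assume (b), let $(F,c)$ be optimal at $M$, and put $\beta=1/(1+h)$. By (b) and (1),
$$W(M)\ge W(M^\beta)-h\bar\Pi\ge W(M)+\tfrac h{1+h}\Pi(M,F)-h\bar\Pi .$$
Dividing by $h$ and letting $h\to0$ gives (c). Clearly (c) implies (a). $\square$

We next verify the claims about $C$. The null menu gives $C\ge0$. The free option and Jensen's inequality give $C(F^\varnothing)\le0$. Each $V_M$ is convex and $\bar q$-Lipschitz, so $C$ is finite, continuous, convex, and monotone.

Moreover, $V(M,F)-C(F)\le W(M)$ for all $M$ and $F$, and $C(F)\le c$ for every $(F,c)\in\mathcal T$. So $C$ induces the same function $W$, and buyer-optimal options remain optimal at the same cost. By Lemma 2, the seller's value is unchanged.

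**Proof of Theorem 1.** *Sufficiency.* Fix a threat path, $s\ge0$, and $h>0$. Let $T-s$ be exponentially distributed with mean $h$. Taking expectations in (2) gives, for every menu $N$,
$$\mathbb E\,W_T(N)-W_s(N)\ge h\,\big[\mathbb E\,\Pi(N,H_T)-\bar\Pi\big].$$
Combining this with (1), we get
$$\mathbb E\,W_T(N^{1+h})\ge W_s(N)-h\bar\Pi .\tag{5}$$

For (i), start the path at an option that is optimal at $N$, and set $s=0$. Since $W_T\le W$, inequality (5) gives Lemma 2(b).

For (ii), let $\mathcal T$ be the closure of $\{(H_t,c_t-\inf_sc_s):t\ge0\}$. Then $W=\sup_tW_t+\inf_sc_s$. Taking the supremum over $s$ in (5) gives Lemma 2(b) with $\bar\Pi=\Pi(M,F)$. The initial option is optimal at $M$, so we have an outcome, and $U_B\ge W_0(M)\ge U$.

*Necessity.* Suppose $\mathcal T$ holds the seller to $\bar\Pi$, and let $Z$ be its closed convex hull, which is compact. Call a menu *smooth* if every type in $\Theta$ has a unique optimal item. For smooth $N$, the function $\pi_N$ is continuous on $\Theta$. Averages of smooth menus are smooth.

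We first approximate an arbitrary menu $N$ by smooth ones. Take its schedule $p$ from Lemma 1(ii), and set $p_n(k)=p(k)+(k-p(k))/n$. This schedule is strictly increasing, so the menu $N_n$ constructed in Lemma 1(i) is smooth. Each price moves toward marginal cost, so $\rho(k,p_n(k),\theta)\to\rho(k,p(k),\theta)$ for all $k$ and $\theta$. Hence, on $\Theta$,
$$V_{N_n}\to V_N-V_N(\underline\theta)\ \text{ uniformly},\qquad\liminf_n\pi_{N_n}\ge\pi_N,\tag{6}$$
and the functions $\pi_{N_n}$ are uniformly bounded.

Apply the same approximation to all constant rational schedules, and add the null menu. We obtain a countable family $\mathcal N$ of smooth menus such that the numbers $V(N,F)-c$, for $N\in\mathcal N$, determine the option $(F,c)$.

Now fix $h>0$ and $z=(F,c)\in Z$. For $z'=(F',c')\in Z$ and smooth $N$, let
$$\Phi(z',N)=h\,[\Pi(N,F')-\bar\Pi]-[V(N,F')-c']+[V(N,F)-c].$$
For each $N$, choosing a buyer-optimal $z'\in\mathcal T$ gives $\Phi\le0$. The function $\Phi$ is continuous and affine in $z'$ on the compact convex set $Z$. By (4), it is concavelike in $N$: any convex combination of $\Phi(\cdot,N)$ and $\Phi(\cdot,N')$ is bounded above by some $\Phi(\cdot,N'')$. Under these conditions, Fan's (1953) minimax theorem gives $\min_{z'}\sup_N\Phi=\sup_N\min_{z'}\Phi$. So a single $z'$ satisfies $\Phi(z',N)\le0$ for all smooth $N$.

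Iterating from any $z_0\in\mathcal T$ produces a sequence $z_0,z_1,\ldots$ Let $(H^h_t,c^h_t)=z_{\lceil t/h\rceil}$ and $t_h=h\lceil t/h\rceil$. Summing the inequalities gives, for smooth $N$,
$$W^h_t(N)-W^h_s(N)\ge\int_{s_h}^{t_h}\big[\Pi(N,H^h_\tau)-\bar\Pi\big]\,d\tau .$$
In particular, $W^h_t(N)+(\sup|\pi_N|+|\bar\Pi|)\,t_h$ is nondecreasing in $t$.

By Helly's theorem and a diagonal argument, there is a sequence $h\to0$ along which $W^h_t(N)$ converges for all $t$ and all $N\in\mathcal N$. Since $Z$ is compact and $\mathcal N$ separates options, $(H^h_t,c^h_t)$ converges for every $t$. The limit is a Borel path in $Z$ that starts at $z_0$. It satisfies (2) for smooth menus by bounded convergence, and for all menus by (6) and Fatou's lemma. This proves (i).

For (ii), start the path at the option chosen in the outcome. Then $W_t(M)\le W(M)=W_0(M)=U_B$. $\square$

**Proof of Corollary 1.** Take a threat path at level $U_S$, and let $\bar H_t=\frac1t\int_0^tH_\tau\,d\tau\in\mathcal I$. By (2), every menu $N$ satisfies
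$$\Pi(N,\bar H_t)\le U_S+[\bar q(\bar\theta-\underline\theta)+c_0]/t .$$
Maximizing over $N$ and letting $t\to\infty$ gives $\underline\Pi\le U_S$. Jensen's inequality gives $U_S+U_B\le S$. $\square$

### A.3. Proof of Theorem 2

We begin with a truncated Pareto construction in the style of Roesler and Szentes (2017).

**Lemma 4.** *For every $\hat k\in[\theta_0,\bar\theta)$, we have $U^{\rm ex}\ge u_0(\hat k)\,\mu\{k<\hat k\}/e$.*

*Proof.* Consider the signal that reveals whether $\theta>\hat k$, with realizations $\theta_L<\theta_H$. Replace $\theta_H$ by $\hat k+(\theta_H-\hat k)X$, where $X\in[1/e,1]$ has $\Pr(X\ge x)=1/(ex)$. Raise the low realization to restore the mean; it stays below $\theta_0$. The resulting distribution $F$ has mean $\theta_0$ and support in $[\theta_L,\theta_H]$, so it is a signal.

Let $\hat p=\hat k+(\theta_H-\hat k)/e$. For $k<\hat k$, profit on $[\hat p,\theta_H]$ is proportional to $(p-k)/(p-\hat k)$, which is strictly decreasing. So each such increment is priced at most $\hat p$, and leaves a rent of at least $u_F(\hat p)=u_0(\hat k)/e$. $\square$

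We now prove the first claim of the theorem. Drop the subscript $F$ from $D$, $m$, $r$, and $u$, and let $\theta^+=\max\operatorname{supp}F$. Call $k<\theta^+$ *regular* if its optimal price $p(k)$ is unique, and put $x(k)=D(p(k))>0$. Upper semicontinuity of $D$ implies that, for regular $k$,
$$(p_n-k)D(p_n)\to m(k)\quad\Longrightarrow\quad p_n\to p(k)\ \text{ and }\ D(p_n)\to x(k).\tag{7}$$

Since $U(F)>0$, some regular $k_1>\kappa'(0)$ has $p(k_1)<\theta^+$. Optimality of $p(k_1)$ implies $0<D<1$ on $(p(k_1),\theta^+]$. Fix a regular $k_2\in(p(k_1),\theta^+)$, and define
$$G(p)=\int_p^\infty D(1-D),\qquad A=G(\underline\theta).$$
Then $G(p(k_1))>G(p(k_2))$.

We use three more constants, chosen in the following order:

- a regular $k_3\in(k_2,\theta^+)$ close to $\theta^+$;
- a small $\xi>0$ with $2\xi<x(k_3)$ and $2\xi(\bar\theta-\underline\theta)\le A$;
- a small $\varepsilon'>0$.

**Step 1: the two signals.** For $\tau\in(0,1/2)$, let $\hat F$ have demand $\hat D=D-\tau D(1-D)$. Its mean is $\theta_0-\tau A$. Obtain $H$ by raising the top $\xi$ quantiles of $\hat F$ by $\zeta=\tau A/\xi$. Then $H$ has mean $\theta_0$, and
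$$u_H-u=\tau g,\qquad g=A\chi-G,\qquad\chi(p)=\frac1\zeta\int_{p-\zeta}^p\min\{\hat D/\xi,1\}.$$
The function $\chi$ is nonincreasing and satisfies $\chi\ge\min\{D/(2\xi),1\}$. Since $G\le\min\{(\bar\theta-\underline\theta)D,A\}$, we have $0\le g\le A$.

The distribution $H$ need not be a signal, so we shrink it. Let $b_F(x)$ be the integral of $\theta$ over the top $x$ quantiles of $F$. Then $b_H(x)=b_{\hat F}(x)+\tau A\min\{x/\xi,1\}$. Since $b_{\hat F}\le b_F$, we get $b_H(x)-b_F(x)\le\tau Ax/\xi$. Since $\hat F\le(1+\tau)F$ as distribution functions, we also get
$$b_H(x)-b_F(x)\le\int_\Theta\big[(1-x-F)_+-(1-x-\hat F)_+\big]\le\tau(\bar\theta-\underline\theta)(1-x).$$

The concave function $b_F(x)-\theta_0x$ is at least a positive multiple of $\min\{x,1-x\}$. So there is an $\eta>0$ such that $\tau=\eta\delta$ implies
$$b_H(x)-\theta_0x\le(1+\delta)\,[b_F(x)-\theta_0x]\quad\text{for all }x .$$
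Let $\varphi(\theta)=\theta_0+(\theta-\theta_0)/(1+\delta)$. The images $\varphi F$ and $\varphi H$ are then mean-preserving contractions of $F$, and hence signals. From now on, $\delta=\varepsilon'\lambda$ and $\tau=\eta\delta$, and limits are taken as $\lambda\downarrow0$.

Pricing increment $\varphi(k)$ at $\varphi(p)$ under $\varphi F$ yields $1/(1+\delta)$ times the profit and rent from pricing $k$ at $p$ under $F$. The same holds for $H$. We may therefore work with $F$ and $H$, provided we replace $\mu$ by $\mu_\delta=(\varphi^{-1}\mu)/(1+\delta)$.

The density of $\mu_\delta$ is uniformly bounded, converges almost everywhere to that of $\mu$, and is bounded away from zero on $[k_1,k_2]$ for small $\delta$. Optimal profit and rent under $F$ are monotone in $k$. So replacing $\mu$ by $\mu_\delta$ changes $\Pi(F)$ and $U(F)$ by at most $K\delta$, where $K$ depends only on $F$ and the market.

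**Step 2: the threat hurts the seller.** At each price $p$, either $D_H(p)=\hat D(p)$ or $D_H(p)\le\min\{D(p-\zeta),\xi\}$. Hence $m_H\le m+\tau A$. For $k>\theta^+$, eventually $m_H(k)=0$.

Suppose $k$ is regular and $x(k)>\xi$. By (7), the optimal price under $H$ eventually falls in the first case, and
$$m_H(k)\le m(k)-\tau\,[m(k)(1-x(k))+o(1)].$$
Fatou's lemma now gives
$$\limsup\frac1\tau\int(m_H-m)\,d\mu_\delta\le A\,\mu\{k<\theta^+:x(k)\le\xi\}-\int_{\{k<\theta^+:\,x(k)>\xi\}}m\,(1-x)\,d\mu .$$
As $\xi\to0$, the first term vanishes and the integral tends to a positive number. Choose $\xi$ so that the right side is negative.

**Step 3: the outcome.** For $k<\theta^+$, let $p_\lambda(k)$ be the largest maximizer of $(p-k)D(p)-\lambda g(p)$ on $[k,\theta^++\zeta]$. For $k\ge\theta^+$, let $p_\lambda(k)=\theta^++\zeta$. The objective is zero at $\theta^++\zeta$, and $g\ge0$. So $p_\lambda(k)$ maximizes $r(k,p)-\lambda g(p)$ over all real $p$.

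Let $n(k)$ be this maximum, and let $x_\lambda(k)=D(p_\lambda(k))$. Then $n$ is convex, $-x_\lambda$ is a subgradient of $n$, and $m-\lambda A\le n\le m$.

At regular $k$, (7) gives $p_\lambda(k)\to p(k)$ and $x_\lambda(k)\to x(k)$. Optimality gives
$$0\le m(k)-r(k,p_\lambda(k))\le\lambda\,[g(p(k))-g(p_\lambda(k))].$$
The bracket tends to zero. Indeed, $G$ is continuous, $\chi(p(k))\to\min\{x(k)/\xi,1\}$ by left continuity of $D$, and $\chi(p_\lambda(k))\ge\min\{\hat D(p_\lambda(k))/\xi,1\}$, which has the same limit. Using dominated convergence, we conclude that
$$n(k)=m(k)-\lambda g(p(k))+o(\lambda),\qquad\int r(k,p_\lambda)\,d\mu_\delta=\int m\,d\mu_\delta-o(\lambda).\tag{8}$$

Let $M$ be the menu that Lemma 1(i) associates with $p_\lambda$ after undoing the change of variables. Consider the technology with options $(\varphi F,0)$ and $(\varphi H,c)$, where $c=\tau\int g(p_\lambda)\,d\mu_\delta\ge0$. At $M$ the buyer is indifferent between them.

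Any menu at which $\varphi F$ is optimal has a schedule $p'$ with $\int g(p')\,d\mu_\delta\le\int g(p_\lambda)\,d\mu_\delta$. By Lemma 1(ii) and pointwise optimality of $p_\lambda$, it earns at most $\int r(k,p_\lambda)\,d\mu_\delta$ under $\varphi F$. The menu $M$ attains this bound. Under $\varphi H$, any menu earns at most $\int m_H\,d\mu_\delta$, which for small $\lambda$ is smaller by Step 2 and (8). So $M$ and $(\varphi F,0)$ form an outcome.

**Step 4: surplus rises.** At a price $p\ge k$, increment $k$ generates surplus $\int_{\theta\ge p}(\theta-k)\,dF$. We compare this surplus at $p_\lambda(k)$ and at $p(k)$.

For small $\lambda$, monotonicity of $x$ and $x_\lambda$ implies that both exceed $2\xi$ at every regular $k\le k_3$. So $g=A-G$ at both prices. Since $G$ is nonincreasing and $p(k)$ is the unique profit-maximizing price, $p_\lambda(k)\le p(k)$. Surplus therefore rises by at least $(p_\lambda-k)(x_\lambda-x)\ge0$.

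On $[k_1,k_2]$ we have $p_\lambda(k)-k\ge n(k)\ge m(k_2)/2$ for small $\lambda$. By (8),
$$\int_{k_1}^{k_2}(x_\lambda-x)\,dk=(n-m)(k_1)-(n-m)(k_2)=\lambda\,[G(p(k_1))-G(p(k_2))]+o(\lambda).$$
So for small $\lambda$, surplus from increments below $k_3$ rises by at least $2\omega\lambda$, where $\omega>0$ does not depend on $k_3$, $\xi$, or $\varepsilon'$.

For $k\in(k_3,\theta^+)$, surplus falls by at most $(\theta^+-k_3)(x-x_\lambda)_+$. Let $\tilde p(k)$ be the largest maximizer of $(p-k)D(p)-\lambda A\chi(p)$ on $[k,\theta^++\zeta]$, with value $\tilde n(k)$ and demand $\tilde x(k)$. Since $\chi$ and $G$ are nonincreasing, $\tilde p\ge p$ and $\tilde p\ge p_\lambda$. Also, $0\le m-\tilde n\le\lambda A$. Therefore
$$\int_{k_3}^{\theta^+}(x-x_\lambda)_+\,dk\le\int_{k_3}^{\theta^+}(x-\tilde x)\,dk\le(m-\tilde n)(k_3)\le\lambda A .$$
Choosing $k_3$ close to $\theta^+$ makes the total loss at most $\omega\lambda$.

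Combining these estimates with (8) and Step 1 gives
$$U_B-U(F)\ge(\omega-K\varepsilon')\lambda,\qquad|U_S-\Pi(F)|\le K\varepsilon'\lambda+o(\lambda).$$
Taking $\varepsilon'$ and then $\lambda$ small proves the first claim.

**Step 5: the strict inequality.** Lemma 4 with $\hat k>\kappa'(0)$ gives $U^{\rm ex}>0$. It remains to show that $U^{\rm ex}$ is attained, so that the first claim applies to a maximizer.

Let $F_n\to F$ in $\mathcal I$. Then $u_{F_n}\to u_F$ uniformly. Also, $\limsup D_{F_n}(p_n)\le D_F(p)$ whenever $p_n\to p$, and $\liminf D_{F_n}(p')\ge D_F(p)$ whenever $p'<p$. So optimal prices, and hence rents, converge at every $k$ that is regular for $F$. For $k>\max\operatorname{supp}F$, the rent is at most $u_{F_n}(k)\to0$. Thus $U$ is continuous on the compact set $\mathcal I$. $\square$

### A.4. Proofs from Section 5

Write $S_0=\Pi(F^\varnothing)=\int(\theta_0-k)_+\,d\mu$.

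**Proof of Lemma 3.** Let $v(M)=V(M,F)-V_M(\theta_0)\ge0$. For $v\in[0,\bar v]$, define
$$\Gamma(v)=\max\{\Pi(M,F):v(M)\ge v\}-S_0 .$$
The maximum exists by Lemma 1, Helly's theorem, and upper semicontinuity of $r_F$. The function $\Gamma$ is nonincreasing, is concave by (4), and has $\Gamma(\bar v)\ge0$. Put $v^*=(1-1/e)\bar v$.

Facing a menu with $v(M)=v$, the buyer maximizes $\sigma v-\psi(\sigma)$, where $\psi'(\sigma)=\bar v\,(1-1/(e\sigma))$ on $[1/e,1]$. If $v\ge v^*$, then $\sigma=1$ is optimal, and profit is at most $S_0+\Gamma(v^*)$.

If $v<v^*$, then $\sigma=(\bar v-v^*)/(\bar v-v)$ is optimal. Since $v^*=\sigma v+(1-\sigma)\bar v$, profit is at most
$$S_0+\sigma\Gamma(v)\le S_0+\Gamma(v^*)-(1-\sigma)\Gamma(\bar v)\le S_0+\Gamma(v^*).$$
By Lemma 2, a menu attaining $\Gamma(v^*)$ forms an outcome together with $\sigma=1$. The buyer receives at least $v^*-\psi(1)=\bar v/e$. $\square$

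For Theorem 3, define
$$a=u_0(\theta_0),\qquad B=\mu\{k<\theta_0\},\qquad S_+=\int_{k\ge\theta_0}u_0\,d\mu .$$
The seller's loss on basic increments from the buyer observing $F$ is
$$L(F)=\int_{k<\theta_0}[\theta_0-k-m_F(k)]\,d\mu .$$
Let $\Lambda=\sup_{F\in\mathcal I}L(F)\in[0,S_0]$. Lemma 4 gives $aB\le eU^{\rm ex}$.

**Lemma 5.** $\Lambda\le5.3\,U^{\rm ex}$.

*Proof.* Fix a signal $F$, and write its right-continuous quantile function as $\theta_0-d(z)$, for $z\in[0,1)$. Let $J(z)=\int_0^zd$. Since $d$ is nonincreasing with mean zero, $0\le J\le a$ and $z\,d(z)\le J(z)$.

For $\gamma\in(0,1]$, let $F^\gamma$ be the signal with quantile function $\theta_0-\gamma d(z)$. For $k<\theta_0$,
$$\theta_0-k-m_{F^\gamma}(k)=\min_z\,\big[(\theta_0-k)z+\gamma\,d(z)(1-z)\big].\tag{9}$$
This expression is concave in $\gamma$. Where it is differentiable, its derivative is $d(z)(1-z)$ at any minimizer $z$. The corresponding price $\theta_0-\gamma d(z)$ leaves a rent of at least $\gamma\,d(z)_+$. So the derivative is at most $1/\gamma$ times the rent. Integrating over $\gamma$ and $k$ gives
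$$L(F)\le L(F^{1/16})+U^{\rm ex}\log16 .\tag{10}$$

Next, garble $F$ as follows. Let $z$ be the uniformly distributed rank of its realization. If $z<1/4$, report $4z$. Otherwise, report an independent uniform number. The posterior mean after report $4z$ is $\theta_0-d(z)/4+J(1/4)$, which is nondecreasing in $z$. Under this signal, the loss on increment $k$ is the infimum over $z<1/4$ of
$$4(\theta_0-k)z+\big[d(z)/4-J(1/4)\big](1-4z).$$
At $\gamma=1/16$, the bracket in (9) exceeds one quarter of this expression by
$$\tfrac3{16}\,z\,d(z)+J(1/4)\,(\tfrac14-z)\le\tfrac7{16}\,a .$$
Hence $L(F^{1/16})\le\Lambda/4+7aB/16$. Substituting into (10) and taking the supremum over $F$ gives
$$\Lambda\le\tfrac43\big(\log16+\tfrac{7e}{16}\big)\,U^{\rm ex}\le5.3\,U^{\rm ex}.\qquad\square$$

**Lemma 6.** $S_+\le\max\{4\Lambda,\ 2\Lambda+2eU^*\}$.

*Proof.* Assume $S_+>4\Lambda$. We construct a signal from supporting lines of $u_0$.

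Let $k_0=\theta_0$, and let $\ell_0$ support $u_0$ at $k_0$. Given a decreasing line $\ell_j$ that supports $u_0$ at $k_j$, define $p_j\ge k_j$ by $\ell_j(p_j)=u_0(k_j)/2$. Stop if $k_j=\bar\theta$. Otherwise, let $\ell_{j+1}$ be the line of greatest slope that passes through $(p_j,\ell_j(p_j))$ and lies weakly below $u_0$.

The line $\ell_{j+1}$ is decreasing because $u_0(\bar\theta)=0$. By maximality of its slope, it touches $u_0$ at some $k_{j+1}\in[p_j,\bar\theta]$. Since $u_0(k_{j+1})\le u_0(k_j)/2$, the intervals $[k_j,k_{j+1})$ cover $[\theta_0,\bar\theta)$.

Let $F$ be the signal with $u_F(p)=\max\{(\theta_0-p)_+,\ \sup_j\ell_j(p)\}$. The slopes of the lines are nondecreasing, and consecutive lines meet at $p_j$. So $u_F=\ell_{j+1}$ on $[p_j,p_{j+1}]$. In particular, $D_F(p)\ge|\ell_{j+1}'|$ for all $p\le p_{j+1}$.

For $k\in[k_j,k_{j+1})$, put
$$R(k)=\ell_{j+1}(k),\qquad P(k)=(p_{j+1}-k)\,|\ell_{j+1}'|=R(k)-u_0(k_{j+1})/2 .$$
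The inequality $\ell_{j+1}\ge u_0/2$ holds at $k_j$ and at $k_{j+1}$. By convexity of $u_0$, it holds between them, so $R\ge u_0/2$. Also $R(k)\ge u_0(k_{j+1})$, so $P\ge R/2\ge u_0/4$. Hence $\int P\,d\mu>\Lambda$, and we can choose $\beta\in[0,1)$ with $\beta\int P\,d\mu=\Lambda$.

Price each increment $k\in[k_j,k_{j+1})$ at $k+\beta(p_{j+1}-k)$. Under $F$, it earns at least $\beta P(k)$ and leaves a rent of at least $R(k)-\beta P(k)$. Price increments $k\ge\bar\theta$ at cost. Price basic increments optimally against $F$, so that together they earn at least $S_0-\Lambda$.

By Lemma 1(i), the resulting menu $\bar M$ has $\Pi(\bar M,F)\ge S_0$. Premium prices are at least $\theta_0$, so
$$V(\bar M,F)-V_{\bar M}(\theta_0)=\int\big[u_F(p(k))-(\theta_0-p(k))_+\big]\,d\mu\ \ge\ S_+/2-\Lambda\ >\ 0 .$$
Lemma 3 now gives $eU^*\ge S_+/2-\Lambda$. $\square$

**Proof of Theorem 3.** The upper bound is Corollary 1. For $k<\theta_0$ we have $u_0(k)\le\theta_0-k+a$, so $S\le S_0+aB+S_+$. Also, $\underline\Pi\ge S_0-\Lambda$. Since $U^{\rm ex}\le U^*$, Lemmas 4–6 give
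$$S-\underline\Pi\le aB+\Lambda+S_+\le\big(e+5.3+\max\{21.2,\ 10.6+2e\}\big)\,U^*\le29.3\,U^* .$$
Because $U^*>0$, we have $U^*>(S-\underline\Pi)/30$, and so some outcome attains the claimed bound. $\square$

### A.5. Proof of Theorem 4

(i) Let $\bar M$ sell every quality at cost. In a niche market, $\Pi(\bar M,F_0)=0=\Pi(F^\varnothing)$, $V_{\bar M}(\theta_0)=0$, and $V(\bar M,F_0)=S>0$. Apply Lemma 3.

(ii) Let $\theta\in\{0,1\}$ with equal probabilities. For $\eta\in(0,1/2)$ and $N>1$, set
$$\bar q=N-1,\qquad\kappa'(q)=1-\eta\Big[\frac1{1+q}-\frac1N\Big].$$
This is a niche market. Let $w(\theta)=\max_q[\theta q-\kappa(q)]$. Then $w=0$ on $[0,1-\eta]$, and
$$2S=w(1)=\eta\,(\log N-1+1/N).$$

*Exogenous information.* Multiplying every item of a menu by a constant in $(0,1)$ preserves the buyer's choices. Differentiating in this constant shows that, in any market, an optimal menu under exogenous information satisfies $\mathbb E[t-q\kappa'(q)]\ge0$. Hence
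$$U(F)\le\mathbb E\,[q(\theta-\kappa'(q))]\le\max_q\,q(\bar\theta-\kappa'(q)).$$
Here the right side is at most $\eta$, so $U^{\rm ex}/S\to0$ as $N\to\infty$.

*Upper bound.* Fix a technology and an outcome with option $(F,c)$. For $f\in(0,2S]$, let $M_f$ consist of $(0,0)$ and all items $(q,\kappa(q)+f)$. Then $V_{M_f}=(w-f)_+$, $M_f^\beta=M_{\beta f}$, and $W(M_{2S})=0$. Iterating Lemma 2(b) and letting $h\to0$ gives
$$\int(w-f)_+\,dF-c\le W(M_f)\le U_S\log(2S/f).$$
By Markov's inequality, $\Pr_F(w>0)\le\alpha:=1/(2(1-\eta))$. Therefore
$$U_B+U_S\le\int w\,dF-c\le\alpha f+U_S\log(2S/f).$$
If $U_S=0$, letting $f\to0$ gives $U_B\le0$. Otherwise, take $f=U_S/\alpha\le2S$ to get
$$U_B\le U_S\log\frac{2\alpha S}{U_S}\le\frac{2\alpha S}e=\frac S{(1-\eta)e}.$$
Taking $\eta$ small and $N$ large gives both inequalities in (ii).

*An affine cost.* Take $\psi$ from (3) with $\bar v=S$, extended by zero to negative arguments. Define $c(1)=0$ and
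$$c(\theta)=2(1-\theta)\,\psi\Big(\frac{1-2\theta}{1-\theta}\Big)\quad\text{for }\theta<1 .$$
This function is continuous, and it is convex because it is a perspective transform of $\psi$. It vanishes on $[\theta_1,1]$, where $\theta_1<1/2$ solves $(1-2\theta_1)/(1-\theta_1)=1/e$.

For any menu, $V_M-c$ is convex on $[\theta_1,1]$. So some optimal signal is supported on $[0,\theta_1]\cup\{1\}$. Extreme distributions with a given mean have at most two support points, so we may take the support to be $\{\theta_L,1\}$ with $\theta_L\le\theta_1$.

Let $\sigma/2$ be the mass at $1$. Then $\sigma\in[1/e,1]$ and $\theta_L=(1-\sigma)/(2-\sigma)$, and the buyer's payoff is
$$\tfrac\sigma2\,V_M(1)+(1-\tfrac\sigma2)\,V_M(\theta_L)-\psi(\sigma).$$
The middle term is nonincreasing in $\sigma$. Since lowering $\sigma$ cannot help, $V_M(1)/2\ge\psi'(\sigma)=S-S/(e\sigma)$. Type $\theta_L$ yields no positive profit because $w(\theta_L)=0$. So profit is at most $\frac\sigma2\,[2S-V_M(1)]\le S/e$. By Lemma 2, this cost holds the seller to $S/e$.

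Finally, the menu $M_f$ with $f=2S/e$ has $V_{M_f}=0$ on $[0,\theta_1]$ and $V_{M_f}(1)/2=\psi'(1)$. It therefore makes $\sigma=1$ optimal and earns $S/e$. The buyer receives $S(1-1/e)-\psi(1)=S/e$. $\square$
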